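# Sharp Dependence of GAN Estimation Error on the Norm of the Generator

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how the estimation error of a generative adversarial network (GAN) depends on the generator when training uses $m$ latent samples. The bound of Ji, Zhou and Liang is linear in the product of the generator's Frobenius norms, and no sharper estimate of the Rademacher complexity in that bound can change this. We show that, for ReLU and other rectifying discriminators, the leading term of the error grows only as the square root of this product. Let $K$ be the ratio of the generator's output radius to the data radius. For ReLU generators of width $q$, the number of latent samples that guarantees relative accuracy $\varepsilon$ falls from $K^2/\varepsilon^2$ to $K\min\{K,q\}/\varepsilon^2$. This is tight for GAN training, up to depth and logarithmic factors. We also prove a minimax lower bound in both sample sizes, which determines the minimax rate up to constants for every fixed pair of ReLU architectures. If the discriminator has first-layer biases and the approximation error is zero, the generator's norm enters the $m^{-1/2}$ term only logarithmically.**

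***Index Terms*—GAN training, estimation error, minimax lower bound, localization, neural networks**

## I. Introduction

A generative adversarial network [1] fits a distribution $p_x$ by passing a latent variable $Z\sim p_z$ through a generator $g\in\mathcal G$. A class $\mathcal F$ of discriminators judges the fit through the neural net distance [2],

$$d_{\mathcal F}(p,p')=\sup_{f\in\mathcal F}\big[\mathbb E_pf-\mathbb E_{p'}f\big].$$

Write $p_g$ for the law of $g(Z)$. Given $n$ independent samples from $p_x$ and $m$ from $p_z$, training compares the empirical distributions:

$$\text{(GAN training):}\qquad \widehat g\in\arg\min_{g\in\mathcal G}d_{\mathcal F}(\widehat p_x,\widehat p_g).\tag{1}$$

The approximation error and the estimation error of a generator $g$ are

$$\mathcal E_{\rm app}=\min_{g'\in\mathcal G}d_{\mathcal F}(p_x,p_{g'}),\qquad \mathcal E(g)=d_{\mathcal F}(p_x,p_g)-\mathcal E_{\rm app}.$$

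Ji, Zhou and Liang [3, Theorem 1] bounded $\mathcal E(\widehat g)$ by the Rademacher complexities of $\mathcal F$ and $\mathcal F\circ\mathcal G$. For positive-homogeneous activations, their result gives

$$\mathcal E(\widehat g)=\mathcal O\Big(U_wB_x\sqrt{d/n}+U_wB_g\sqrt{(d+s)/m}\Big).\tag{2}$$

Here $d$ and $s$ are the depths of the discriminator and the generator, $U_w$ and $U_v$ are their norm products, $B_x$ and $B_z$ bound the data and the latent variable, and $B_g=U_vB_z$. Their minimax lower bound addresses only the first term.

The factor $B_g$ is intrinsic to this approach. For ReLU networks, $\mathcal F\circ\mathcal G$ contains $U_wU_v(\mathbf u^\top\mathbf z)_+$ for every unit vector $\mathbf u$. By the Khintchine–Kahane inequality, its Rademacher complexity is therefore at least $U_wB_g/\sqrt{8m}$ whenever $\|Z\|=B_z$. This leads to three questions.

Q1: Can the estimation error of eq. (1) be of smaller order than this Rademacher complexity?

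Q2: How many latent samples does every estimator need?

Q3: What is the worst-case error of GAN training itself?

### A. Our Contributions

We first prove a localized upper bound for the estimator and network classes of [3], under an assumption satisfied by ReLU, leaky ReLU and ELU discriminators (Theorem 1). In the ReLU case, the second term of eq. (2) can be replaced, up to depth and logarithmic factors, by

$$U_w\Big(\sqrt{B_xB_g\sqrt P/m}+B_g\sqrt P/m\Big),$$

where $P$ is at most the number of generator weights. The widths of the discriminator and the dimension of the data do not enter.

We then prove a minimax lower bound in $n$ and $m$ jointly (Theorem 2). It shows that no estimator improves the exponent $1/2$ of $B_g$ or, uniformly over architectures, the exponent $1/4$ of $P$.

Finally, we show that both new terms are attained by minimizers of eq. (1) for generators of every width $q\ge4$ (Theorem 3). Table I summarizes the consequences.

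**TABLE I.** Latent samples that make the $m$-dependent error at most $\varepsilon U_wB_x$. The generator has width $q$, $K=B_g/B_x\ge1$, and $\varepsilon\le1$. Depth and logarithmic factors are omitted.

| Result | Setting | Latent samples |
|---|---|---|
| [3, Corollary 1] | ReLU | $K^2/\varepsilon^2$ |
| Corollary 1, tight by Theorem 3 | ReLU | $K\min\{K,q\}/\varepsilon^2$ |
| Corollary 2 | discriminator with biases, $\mathcal E_{\rm app}=0$ | $q^2/\varepsilon^2+Kq/\varepsilon$ |

### B. Related Work

**Estimation error of GANs:** The closest work is [3], whose formulation we adopt. The case of unlimited latent samples was treated in [4]. Finite latent samples were handled through the pseudo-dimension or VC dimension of $\mathcal F\circ\mathcal G$ in [5]–[7]. Bounds of this kind scale with the range of $\mathcal F\circ\mathcal G$, which here is $U_wB_g$. Extensions to other objectives appear in [8], [9], and fast rates for the Jensen–Shannon objective appear in [10]. We are not aware of an earlier bound for the classes of [3] that is sublinear in $B_g$, or of a minimax lower bound in $m$ for them.

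**Complexity of neural networks:** Eq. (2) rests on the layer-peeling argument of Golowich, Rakhlin and Shamir [11]. Refinements under additional operator-norm constraints are given in [12], [13]. Such results estimate the complexity of the whole class, so they are subject to the obstruction above. Our Lemma 1 adapts known tools: the peeling of [11], the use of concentration within it as in [12], and the finite families of rescaled activations of [14].

**Localization:** We use the local Rademacher method of [15]. The passage from Rademacher complexity to $\ell_\infty$ covers, and from these to localized $\ell_2$ covers, follows Srebro, Sridharan and Tewari [16]. There the localization comes from a smooth loss. Here it comes from a first-moment constraint that the discriminator imposes on the generator. The construction in Theorem 3 is related in purpose to memorization with few neurons and small weights [17].

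### C. Relevance of Large Generator Norms

As noted in [3], latent samples are limited in domain translation, where they are themselves observed data. The ratio $K$ is naturally large. A $q\times q$ layer needs a Frobenius budget of $\sqrt q$ to contain one orthogonal matrix. With this budget in each layer and $B_z=B_x$, we have $K=q^{s/2}$. The first two rows of Table I then read $q^s/\varepsilon^2$ and $q^{s/2+1}/\varepsilon^2$.

## II. Estimation Error and Minimax Optimality

### A. Problem Formulation

The distributions $p_x$ and $p_z$ are supported in centered Euclidean balls of radii $B_x$ and $B_z$. The classes $\mathcal F$ and $\mathcal G$ consist of the networks

$$f(\mathbf x)=\mathbf w_d^\top\sigma_{d-1}(\mathbf W_{d-1}\cdots\sigma_1(\mathbf W_1\mathbf x)),\qquad g(\mathbf z)=\mathbf V_s\phi_{s-1}(\mathbf V_{s-1}\cdots\phi_1(\mathbf V_1\mathbf z)),$$

whose $i$-th layers have Frobenius norm at most $M_w(i)$ and $M_v(i)$, respectively. We take $d\ge2$. The activations act entry-wise, vanish at zero, and have Lipschitz constants $L_w(i)$ and $L_v(i)$. Set

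$$U_w=\prod_{i\le d}M_w(i)\prod_{i<d}L_w(i),\qquad U_v=\prod_{i\le s}M_v(i)\prod_{i<s}L_v(i),\qquad B_g=U_vB_z.$$

Let $\mathbf V_j\in\mathbb R^{q_j\times q_{j-1}}$, so that $q_0$ is the latent dimension. The projections of the generators form the class

$$\mathcal H=\{\mathbf u^\top g:\|\mathbf u\|\le1,\ g\in\mathcal G\}.$$

This is a class of scalar networks with $P=\sum_{j<s}q_jq_{j-1}+q_{s-1}$ weights.

Put $\kappa_w=d$ if all $\sigma_i$ are positive-homogeneous. Otherwise put $\kappa_w=d\log(3dQ_w)$, where $Q_w$ is the largest hidden width. Define $\kappa_v$ from the generator in the same way.

We write $\widehat{\mathcal R}(\mathcal A)=\mathbb E_\epsilon\sup_{h\in\mathcal A}|\frac1m\sum_i\epsilon_ih(\mathbf z_i)|$ for empirical Rademacher complexity, and $\mathcal R_n(\mathcal F)$ for the expected complexity of $\mathcal F$ on the $n$ data points. The letters $C,c$ denote positive universal constants. The parameter sets are compact and the networks are continuous, so minimizers exist and can be selected measurably.

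### B. Upper Bound on Estimation Error

Our assumption says that the discriminator detects outputs that are too large.

**Assumption 1.** *There exist $\gamma\in(0,1]$, $\tau\ge0$ and a function $\psi$ with $\psi(t)\ge\gamma(|t|-\tau)_+$ for all $t$, such that the following holds. For every unit vector $\mathbf u$, the function $U_w\psi(\mathbf u^\top\mathbf x)$ differs by a constant from a convex combination of members of $\mathcal F$.*

To verify it, let $\Sigma(t)=M_w(d)\sigma_{d-1}(\cdots\sigma_1(M_w(1)t))$ be the network with one active neuron per layer. Since $\Sigma(\pm\mathbf u^\top\mathbf x)\in\mathcal F$, we may take $\psi(t)=(\Sigma(t)+\Sigma(-t))/(2U_w)+c_0$ and $\tau=0$.

- ReLU gives $\gamma=1/2$ with $c_0=0$.
- Leaky ReLU with slope $\alpha\in(0,1)$ gives $\gamma=(1-\alpha^{d-1})/2$ with $c_0=0$.
- ELU and centered softplus are 1-Lipschitz and within bounded distance of ReLU. They give $\gamma=1/2$, with $c_0$ depending only on the discriminator class.

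**Definition 1** (Localized entropy functional)**.** *Let $\mathcal N(\xi)$ be the largest $\ell_\infty$ covering number of $\mathcal H$ at radius $\xi$, over all choices of $m$ points in the latent ball. For $a>0$ and $\delta\in(0,1/2)$, define*

$$\Gamma(a)=\Big(\int_0^1\sqrt{\log(2\mathcal N(ta))/t}\;dt\Big)^2,\qquad \Lambda(a)=\Gamma(a)+\kappa_w+\log\tfrac1\delta.$$

**Theorem 1.** *Let Assumption 1 hold, and set*

$$\rho=\sup_{\|\mathbf u\|=1}\mathbb E_{p_x}\psi(\mathbf u^\top\mathbf x)+\frac{\mathcal E_{\rm app}}{U_w},\qquad \varepsilon_m=\frac{B_g\Lambda(B_g)}m,\qquad \varepsilon_m'=\tau\sqrt{\frac{\Lambda(\tau)}m},$$

*with $\varepsilon'_m=0$ if $\tau=0$. With probability at least $1-2\delta$, every minimizer in eq. (1) satisfies*

$$\mathcal E(\widehat g)\le8\mathcal R_n(\mathcal F)+4U_wB_x\sqrt{\frac{2\log(1/\delta)}n}+CU_w\Big(\sqrt{\frac{\rho\,\varepsilon_m}\gamma}+\frac{\varepsilon_m}\gamma+\varepsilon'_m\Big).\tag{3}$$

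*Moreover, $\mathcal R_n(\mathcal F)\le CU_wB_x\sqrt{\kappa_w/n}$, and*

$$\Gamma(a)\le CP\log(2+sB_g/a),\qquad \Gamma(B_g)\le C\sqrt{\kappa_vP}\,\log^{3/2}(3mP).\tag{4}$$

*Proof.* See Appendix A. □

The terms in $n$ are those of [3, Theorem 1], up to a factor of two. The gain in $m$ comes from the interaction of the two networks. A ReLU discriminator measures the first absolute moment of every projection of $g(Z)$. A competitive generator must therefore have first moments of order $B_x$. Its second moments are then of order $B_xB_g$ rather than $B_g^2$.

For the corollaries, define

$$\Lambda_0=\min\big\{P\log(3s),\ \sqrt{\kappa_vP}\log^{3/2}(3mP)\big\}+\kappa_w+\log\tfrac1\delta.$$

**Corollary 1.** *Let the discriminator use ReLU, and let the generator's activations be arbitrary as in Section II-A. With probability at least $1-2\delta$, every minimizer satisfies*

$$\frac{\mathcal E(\widehat g)}{CU_w}\le B_x\sqrt{\frac{d+\log\frac1\delta}n}+\min\Bigg\{B_g\sqrt{\frac{d+\kappa_v+\log\frac1\delta}m},\ \sqrt{\frac{B_xB_g\Lambda_0}m}+\frac{B_g\Lambda_0}m\Bigg\}.$$

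*Proof.* See Appendix A-D. □

The first entry of the minimum recovers eq. (2). The second is of smaller order once $B_g/B_x\gg\Lambda_0$ and $m\gg\Lambda_0^2$.

A discriminator that can apply a threshold gives a further gain.

**Corollary 2.** *Suppose $\mathcal E_{\rm app}=0$. Let the discriminator be a ReLU network modified in one of two ways:*

1) *its first activation is $\sigma_1(t)=(t-M_w(1)B_x/2)_+$; or*
2) *it has trainable first-layer biases, that is, its input is $(\mathbf x,B_x)$.*

*With probability at least $1-2\delta$, every minimizer satisfies*

$$\frac{\mathcal E(\widehat g)}{CU_w}\le B_x\sqrt{\frac{\kappa_w+\log\frac1\delta}n}+B_x\sqrt{\frac{P\log(2+sB_g/B_x)+\kappa_w+\log\frac1\delta}m}+\frac{B_g\Lambda_0}m.$$

*Proof.* See Appendix A-D. □

### C. Minimax Lower Bound

Define the minimax risk $\mathfrak M=\inf_{\widetilde g}\sup_{p_x,p_z}\mathbb E\,\mathcal E(\widetilde g)$. The infimum is over all $\mathcal G$-valued, possibly randomized, estimators based on the two samples.

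**Theorem 2** (Minimax lower bound)**.** *Let all activations be ReLU and $s\ge2$. For all widths and all $n,m\ge1$,*

$$\mathfrak M\ge cU_w\min\Bigg\{B_x,\ B_g,\ \frac{B_x}{\sqrt n}+\frac{\min\{B_g,\ q_0^{1/4}\sqrt{B_xB_g}\}}{\sqrt m}\Bigg\}.$$

*Proof.* See Appendix B. □

**Corollary 3.** *In the setting of Theorem 2, with constants depending only on $d$, $s$ and $P$,*

$$\mathfrak M\asymp U_w\min\Bigg\{B_x,\ B_g,\ \frac{B_x}{\sqrt n}+\frac{\min\{B_g,\sqrt{B_xB_g}\}}{\sqrt m}\Bigg\}.$$

*Proof.* See Appendix B-C. □

If the generator's depth and hidden widths are bounded, then $P\asymp q_0$, so the fourth root in Corollary 1 is also optimal. Some dependence on size is unavoidable: for $q_0\ge K^2$, Theorem 2 restores the term $B_g/\sqrt m$.

Assumption 1 cannot be dropped. With a linear discriminator and a one-layer generator, $\mathfrak M\ge cU_w\min\{B_x,B_g/\sqrt m\}$ even for $P=1$ (Appendix B-C). Making the discriminator nonlinear can thus reduce the estimation error.

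## III. Worst-Case Error of GAN Training

For generators of width $q$, Corollary 1 involves $\sqrt P\approx q$, whereas Theorem 2 involves $\sqrt q$. We show that the former is correct for eq. (1). Define

$$\Psi_m=\min\Big\{\frac{B_g}{\sqrt m},\ \sqrt{\frac{B_xB_gq}m}+\frac{B_gq}m\Big\}.$$

**Theorem 3.** *Let all activations be ReLU, $s\ge3$ and $q_0=\dots=q_{s-1}=q\ge4$. For all $n,m\ge1$, there exist $p_x,p_z$ with $\mathcal E_{\rm app}=0$ such that, with probability at least $1/64$, some minimizer in eq. (1) has $\mathcal E(\widehat g)\ge cU_w\Psi_m$.*

*Proof.* See Appendix C. □

**Corollary 4.** *In this setting, let $\mathfrak E=\sup_{p_x,p_z}\mathbb E\max_{\widehat g}\mathcal E(\widehat g)$, where the maximum is over the minimizers in eq. (1). Then*

$$c\le\frac{\mathfrak E}{U_w\big(\min\{B_g,B_x/\sqrt n\}+\Psi_m\big)}\le C(d+s)\log^{3/2}(3msq).$$

*Proof.* Theorems 2 and 3 give the lower bound. For the upper bound, integrate the tail in Corollary 1 and use $P\le sq^2$. If $B_g<B_x/\sqrt n$, use instead that $\mathcal E(g)\le2U_wB_g$ for every $g$. □

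## IV. Conclusion

We showed that a rectifying discriminator halves the exponent of the generator's norm in the leading term of the estimation error, and that the new exponent is minimax optimal. We also determined the worst-case error of GAN training for equal-width ReLU generators, up to depth and logarithmic factors, which we did not optimize. Theorem 3 concerns the least favorable minimizer. It remains open whether another estimator, or a tie-breaking rule, can replace $P^{1/4}$ by $q_0^{1/4}$ for wide generators.

## Appendix A: Proof of Theorem 1 and Corollaries 1 and 2

We write $\widehat{\mathbb E}$ for the average over the latent sample, and $\|h\|_m^2=\widehat{\mathbb E}h^2$.

### A. Supporting Lemmas

**Lemma 1.** *Let $\mathcal F$ be a scalar network class as in Section II-A, with depth $d\ge1$ and constants $U,\kappa$. Let $\mathcal Y$ be a bounded family of maps into its input space, and $\mathcal L=\{\mathbf u^\top y:\|\mathbf u\|\le1,\ y\in\mathcal Y\}$. For every probability measure $\mu$ and every sample of size $m$,*

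$$\sup_{f,y}\|f\circ y\|_{L^2(\mu)}\le eU\sup_{h\in\mathcal L}\|h\|_{L^2(\mu)},\qquad \widehat{\mathcal R}(\mathcal F\circ\mathcal Y)\le CU\Big(\widehat{\mathcal R}(\mathcal L)+\sqrt{\frac\kappa m}\sup_{h\in\mathcal L}\|h\|_m\Big).$$

*Proof.* The case $d=1$ is immediate. Otherwise let $Q$ be the largest hidden width, and put

$$J=\lceil d\sqrt Q\rceil,\qquad S_1=M(1),\qquad S_{l+1}=(1+1/d)L(l)M(l+1)S_l.$$

Let $\Phi_l$ consist of the functions $\varphi_t(x)=\sigma_l(tx)/(tL(l))$ for $t\in\{S_l/J,2S_l/J,\dots,S_l\}$. They are 1-Lipschitz and vanish at zero. They all coincide if $\sigma_l$ is positive-homogeneous. Let $\mathcal A_1$ be the linear functionals of norm at most one, and let $\mathcal A_{l+1}$ be the absolutely convex hull of $\Phi_l\circ\mathcal A_l$.

We claim that the pre-activations in layer $l$ have the form $t_j\alpha_j$, with $\alpha_j\in\mathcal A_l$, $t_j\ge0$ and $\|\mathbf t\|\le S_l$. This is clear for $l=1$. Given the claim for $l$, round each $t_j$ up to a grid point $t_j'$, so that $\|\mathbf t'\|\le(1+1/d)S_l$. Then

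$$\sigma_l(t_j\alpha_j)=L(l)\,t_j'\,\varphi_{t_j'}\big((t_j/t_j')\alpha_j\big).$$

By the Cauchy–Schwarz inequality, a row $\mathbf w$ of the next matrix produces a member of $L(l)\|\mathbf w\|\|\mathbf t'\|\mathcal A_{l+1}$. Summing squares over the rows proves the claim. Hence $\mathcal F\subseteq eU\mathcal A_d$. Passing from $\mathcal A_l\circ\mathcal Y$ to $\mathcal A_{l+1}\circ\mathcal Y$ does not increase the largest $L^2(\mu)$ norm, which gives the first inequality.

Next, let $Y_l=\sup_{\alpha\in\mathcal A_l,\,y}\sum_i\epsilon_i\alpha(y(\mathbf z_i))$ and $\nu=\sup_{\mathcal L}\|h\|_m$. The contraction inequality [18, eq. (4.20)] states that

$$\mathbb EG\Big(\sup_{\mathbf t\in T}\sum_i\epsilon_i\varphi(t_i)\Big)\le\mathbb EG\Big(\sup_{\mathbf t\in T}\sum_i\epsilon_it_i\Big)$$

for bounded $T$, convex increasing $G$, and 1-Lipschitz $\varphi$ with $\varphi(0)=0$. Summing over $\varphi\in\pm\Phi_l$ gives $\mathbb Ee^{\lambda Y_{l+1}}\le2|\Phi_l|\,\mathbb Ee^{\lambda Y_l}$ for $\lambda>0$. Concentration for suprema of Rademacher sums [19, Chapters 5 and 6] gives $\log\mathbb Ee^{\lambda Y_1}\le\lambda\mathbb EY_1+2\lambda^2m\nu^2$. By Jensen's inequality,

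$$\mathbb EY_d\le\mathbb EY_1+2\lambda m\nu^2+C\kappa/\lambda.$$

The classes are symmetric, so optimizing $\lambda$ finishes the proof. □

**Lemma 2.** *Let $\mathcal H'\subseteq\mathcal H$ and let $\varphi$ be 1-Lipschitz. If $|\varphi\circ h|\le a$ and $\widehat{\mathbb E}|\varphi\circ h|\le r$ for all $h\in\mathcal H'$, then $\widehat{\mathcal R}(\varphi\circ\mathcal H')\le C\sqrt{ar\Gamma(a)/m}$.*

*Proof.* If $h,h'\in\mathcal H'$ lie in one $\ell_\infty$ ball of radius $ta$, then

$$\|\varphi\circ h-\varphi\circ h'\|_m^2\le2ta\,\widehat{\mathbb E}|\varphi\circ h-\varphi\circ h'|\le4tar.$$

So the $\|\cdot\|_m$ covering number $\mathcal N_2$ of $\varphi\circ\mathcal H'$ satisfies $\mathcal N_2(2\sqrt{tar})\le\mathcal N(ta)$. This class has radius at most $\sqrt{ar}$. Dudley's inequality bounds its complexity by

$$\frac C{\sqrt m}\int_0^{2\sqrt{ar}}\sqrt{\log(2\mathcal N_2(\xi))}\,d\xi.$$

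Substituting $\xi=2\sqrt{tar}$ gives the result. □

### B. A Relative Deviation Bound

Define

$$\Delta(g)=d_{\mathcal F}(p_g,\widehat p_g),\qquad r(g)=\sup_{\|\mathbf u\|=1}\mathbb E\big(|\mathbf u^\top g(Z)|-\tau\big)_+.$$

**Proposition 1.** *Fix $\eta\in(0,1]$. With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy*

$$\Delta(g)/U_w\le\eta\,r(g)+C(\varepsilon_m/\eta+\varepsilon'_m).$$

*Proof.* Rescale the last discriminator layer so that $U_w=1$. For $r\ge\varepsilon_m$, let $\mathcal G_r=\{g:r(g)\le r\}$, and let $\mathcal H_r$ be the class of its projections. Write $h=h^\flat+h^\sharp$, where $h^\flat$ is $h$ clipped to $[-\tau,\tau]$. Each of $h^\flat$, $h^\sharp$ and $|h^\sharp|$ is a 1-Lipschitz function of $h$. On $\mathcal H_r$ we have $|h^\sharp|\le B_g$ and $\mathbb E|h^\sharp|\le r$. If $\tau=0$, the terms multiplied by $\tau$ below are absent.

**Step 1: empirical first moments.** Let $\widehat r=\sup_{\mathcal H_r}\widehat{\mathbb E}|h^\sharp|$. Symmetrization, Lemma 2 applied conditionally on the sample, and Jensen's inequality give

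$$\mathbb E\widehat r\le r+C\sqrt{B_g\Gamma(B_g)\,\mathbb E\widehat r/m}\le r+C\sqrt{r\,\mathbb E\widehat r}.$$

Hence $\mathbb E\widehat r\le Cr$.

**Step 2: one level.** Applying Lemma 2 to the two parts of $h$ yields

$$\widehat{\mathcal R}(\mathcal H_r)\le C\sqrt{\frac{B_g\widehat r\,\Gamma(B_g)}m}+C\tau\sqrt{\frac{\Gamma(\tau)}m}.\tag{5}$$

Also, every $h\in\mathcal H_r$ satisfies

$$\|h\|_m\le\tau+\sqrt{B_g\widehat r},\qquad \|h\|_{L^2(p_z)}\le\tau+\sqrt{B_gr}.\tag{6}$$

Let $S_r=\sup_{\mathcal G_r}\Delta(g)$. By symmetrization, Lemma 1 and Step 1,

$$\mathbb ES_r\le C\sqrt{\frac{B_gr(\Gamma(B_g)+\kappa_w)}m}+C\tau\sqrt{\frac{\Gamma(\tau)+\kappa_w}m}.$$

We use Talagrand's inequality in Bousquet's form [20]. If centered functions are bounded by $b$ and have variance at most $\nu^2$, then the supremum $S$ of their empirical means satisfies $S\le2\mathbb ES+C\nu\sqrt{x/m}+Cbx/m$ with probability at least $1-e^{-x}$. Here $b\le2B_g$, and $\nu\le e(\tau+\sqrt{B_gr})$ by Lemma 1 and eq. (6). Thus, with that probability,

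$$S_r\le C\Bigg(\sqrt{\frac{B_gr(\Gamma(B_g)+\kappa_w+x)}m}+\frac{B_gx}m+\tau\sqrt{\frac{\Gamma(\tau)+\kappa_w+x}m}\Bigg).\tag{7}$$

**Step 3: all levels.** For $r_0\ge\varepsilon_m$ and $j\ge0$, put $r_j=2^jr_0$ and $x_j=\log(1/\delta)+j+1$. Then $\sum_je^{-x_j}\le\delta$ and $\Gamma(a)+\kappa_w+x_j\le2^{j+1}\Lambda(a)$. By eq. (7), with probability at least $1-\delta$,

$$S_{r_j}\le C_12^j\big(\sqrt{r_0\varepsilon_m}+\varepsilon'_m\big)\quad\text{for all }j,$$

where $C_1\ge1$ is universal. Choose $r_0=\max\{16C_1^2\varepsilon_m/\eta^2,\ 4C_1\varepsilon'_m/\eta\}$, so that $S_{r_j}\le\eta r_j/2$. For any $g$, the smallest $r_j\ge r(g)$ is at most $\max\{r_0,2r(g)\}$. Hence $\Delta(g)\le\eta r(g)+\eta r_0/2$, as required. □

### C. Proof of Theorem 1

**Step 1: the oracle inequality.** Take $U_w=1$. Let $g^*$ attain $\mathcal E_{\rm app}$, and let $\Delta_x=d_{\mathcal F}(p_x,\widehat p_x)$. The triangle inequality and the optimality of $\widehat g$ give

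$$\mathcal E(\widehat g)\le2\Delta_x+\Delta(\widehat g)+\Delta(g^*).\tag{8}$$

By Assumption 1, $\mathbb E\psi(\mathbf u^\top g(Z))\le\mathbb E_{p_x}\psi(\mathbf u^\top\mathbf x)+d_{\mathcal F}(p_x,p_g)$ for every unit vector $\mathbf u$. Therefore

$$\gamma\,r(g)\le\rho+\mathcal E(g)\quad\text{for all }g\in\mathcal G.$$

On the event of Proposition 1, eq. (8) becomes

$$\mathcal E(\widehat g)\le2\Delta_x+\frac\eta\gamma\big(2\rho+\mathcal E(\widehat g)\big)+C\Big(\frac{\varepsilon_m}\eta+\varepsilon'_m\Big).$$

Choose $\eta=\min\{\gamma/2,\sqrt{\gamma\varepsilon_m/\rho}\}$, with $\eta=\gamma/2$ if $\rho=0$. Rearranging gives

$$\mathcal E(\widehat g)\le4\Delta_x+C\big(\sqrt{\rho\varepsilon_m/\gamma}+\varepsilon_m/\gamma+\varepsilon_m'\big).$$

By symmetrization and McDiarmid's inequality, $\Delta_x\le2\mathcal R_n(\mathcal F)+B_x\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. This proves eq. (3).

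**Step 2: global complexities.** Apply Lemma 1 with $\mathcal Y$ containing only the identity map. This gives the stated bound on $\mathcal R_n(\mathcal F)$. It also gives, on any $k$ latent points,

$$\widehat{\mathcal R}(\mathcal H)\le CB_g\sqrt{\kappa_v/k}.\tag{9}$$

**Step 3: entropy.** Cover each of the $s$ parameter balls of $\mathcal H$ by points of that ball, at relative precision $\xi/(sB_g)$. Replacing the layers one at a time changes the output by at most $\xi$ in total. The volume bound gives

$$\mathcal N(\xi)\le(1+2sB_g/\xi)^P.\tag{10}$$

Integrating proves the first part of eq. (4).

If $\mathcal H$ shatters $k$ points with margin $\xi$, its Rademacher complexity on them is at least $\xi$. By eq. (9), its fat-shattering dimension thus satisfies $\mathrm{fat}(\xi)\le C\kappa_vB_g^2/\xi^2$. For $t\in(0,1]$, the covering theorem of Alon, Ben-David, Cesa-Bianchi and Haussler (see [21, Theorem 12.8]) gives the first inequality in

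$$\log(2\mathcal N(tB_g))\le C\big(1+\mathrm{fat}(tB_g/4)\big)\log^2\frac{3m}t\le\frac{C\kappa_v}{t^2}\log^2\frac{3m}t.\tag{11}$$

Let $\ell=\log(3mP)$ and $t_0=\min\{1,\sqrt{\kappa_v\ell/P}\}$. Note that $t_0\ge P^{-1/2}$ and $s\le P$. By eq. (10), the integral defining $\Gamma(B_g)$ is at most $C\sqrt{Pt_0\ell}$ over $(0,t_0)$. If $t_0<1$, the remaining part is at most $C\ell\sqrt{\kappa_v/t_0}$ by eq. (11). The square of each contribution is at most $C\sqrt{\kappa_vP}\,\ell^{3/2}$. □

### D. Proof of Corollaries 1 and 2

For Corollary 1, take $\psi(t)=|t|/2$. The zero generator shows that $\mathcal E_{\rm app}\le U_wB_x$, so $\rho\le3B_x/2$. Since $\Lambda(B_g)\le C\Lambda_0$, Theorem 1 gives the second entry of the minimum. Lemma 1, eq. (9) and McDiarmid's inequality give

$$\sup_g\Delta(g)\le CU_wB_g\sqrt{(d+\kappa_v+\log(1/\delta))/m}$$

with probability at least $1-\delta$. With eq. (8), this gives the first entry. Both bounds are deterministic, so we may use the smaller one.

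For Corollary 2, use the first-layer row $M_w(1)\mathbf u/2$ in case 1) and the row $M_w(1)(\mathbf u,-1)/2$ in case 2). Either choice realizes $U_w(\mathbf u^\top\mathbf x-B_x)_+/2$. Averaging over $\pm\mathbf u$ verifies Assumption 1 with $\psi(t)=(|t|-B_x)_+/4$, $\gamma=1/4$ and $\tau=B_x$. Then $\rho=0$, and case 1) follows from Theorem 1.

In case 2), apply Lemma 1 to the augmented maps $(g,B_x)$ and $(\mathbf x,B_x)$. Each projection gains an additive constant of size at most $B_x=\tau$. This adds $\tau/\sqrt m$ in eq. (5) and $\tau$ in eq. (6), and changes the bound on $\mathcal R_n(\mathcal F)$ by a constant factor. The rest of the proof is unchanged. □

## Appendix B: Proof of Theorem 2 and Corollary 3

In Appendices B and C we normalize $U_w=1$.

### A. ReLU Networks on the Coordinate Axes

For a distribution $p$ on the data space, let $\mu_\pm(p)=\mathbb E_p(\pm x_1)_+$.

**Lemma 3.** *A scalar ReLU network $h$ of depth at least two, with product of Frobenius norms at most one, satisfies*

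$$\sum_i\big(|h(\mathbf e_i)|+|h(-\mathbf e_i)|\big)^2\le1.\tag{12}$$

*Moreover, for a ReLU discriminator, $d_{\mathcal F}(p,p')\ge\max_\pm|\mu_\pm(p)-\mu_\pm(p')|$, with equality if $p$ and $p'$ are supported on $\mathbb R\mathbf e_1$.*

*Proof.* Let $[h]^2$ denote the left side of eq. (12). Then $[\cdot]$ is a seminorm, $[h_+]\le[h]$, and $[(\mathbf w^\top\cdot)_+]=\|\mathbf w\|$. By the Cauchy–Schwarz inequality, each layer after the first multiplies $(\sum_j[h_j]^2)^{1/2}$, taken over its neurons, by at most its Frobenius norm. This proves eq. (12).

The inequality for $d_{\mathcal F}$ holds because $(\pm x_1)_+\in\mathcal F=-\mathcal F$. Equality follows from $f(t\mathbf e_1)=t_+f(\mathbf e_1)+(-t)_+f(-\mathbf e_1)$ and eq. (12). □

### B. Proof of Theorem 2

We use Le Cam's and Assouad's methods [22]. By Pinsker's inequality, if two laws have Kullback–Leibler divergence at most $1/4$, then every test between them has average error at least $1/4$.

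**Step 1: hard latent distributions.** Set

$$N=\min\{q_0,\max\{1,\lfloor B_g^2/B_x^2\rfloor\}\},\qquad \pi=\min\Big\{1,\frac{B_x\sqrt N}{B_g}\Big\},\qquad \beta=\frac14\min\Big\{1,\sqrt{\frac N{\pi m}}\Big\}.$$

Let $p_x$ be the point mass at $B_x\mathbf e_1$. For $\theta\in\{\pm1\}^N$, let $p_z^\theta$ put mass $\pi(1\pm\beta\theta_i)/(2N)$ at $\pm B_z\mathbf e_i$ for $i\le N$, and mass $1-\pi$ at the origin. Changing one coordinate of $\theta$ gives an $m$-sample divergence of

$$\frac{m\pi\beta}N\log\frac{1+\beta}{1-\beta}\le\frac{4m\pi\beta^2}N\le\frac14.$$

Hence, for uniform $\theta$, any estimate of $\theta$ has at least $N/4$ wrong coordinates in expectation.

**Step 2: a good generator reveals $\theta$.** The generator $U_v(\sum_{i\le N}\theta_iz_i/\sqrt N)_+\mathbf e_1$ has $\mu_-=0$ and

$$\mu_+=\mu^*:=\frac{\pi B_g(1+\beta)}{2\sqrt N}\le B_x.$$

By Lemma 3, $\mathcal E_{\rm app}\le B_x-\mu^*$, and so $\mathcal E(g)\ge\mu^*-\mu_+(p_g)$ for every $g$.

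Let $g_1$ be the first coordinate of $g$. Put $y_i^\pm=(g_1(\pm\mathbf e_i))_+/U_v$ and $t_i=y_i^++y_i^-$. Eq. (12) gives $\sum_it_i^2\le1$, which implies $\sqrt N-\sum_it_i\ge\frac{\sqrt N}2\sum_i(t_i-N^{-1/2})^2$. Therefore

$$\begin{aligned}\mathcal E(g)&\ge\frac{\pi B_g}{2N}\Big[(1+\beta)\Big(\sqrt N-\sum_it_i\Big)+2\beta\sum_iy_i^{-\theta_i}\Big]\\&\ge\frac{\pi B_g}{2N}\sum_i\Big[\frac{\sqrt N}2\big(t_i-N^{-1/2}\big)^2+2\beta y_i^{-\theta_i}\Big].\end{aligned}$$

Let $\widehat\theta_i=1$ if $y_i^+\ge y_i^-$, and $\widehat\theta_i=-1$ otherwise. If $\widehat\theta_i\ne\theta_i$, then $2y_i^{-\theta_i}\ge t_i$. Minimizing over $t_i$, the $i$-th summand is then at least $(\beta-\beta^2/2)/\sqrt N\ge\beta/(2\sqrt N)$. By Step 1,

$$\mathfrak M\ge\frac{\pi B_g\beta}{16\sqrt N}=\frac1{64}\min\Big\{\frac{\pi B_g}{\sqrt N},\ B_g\sqrt{\frac\pi m}\Big\}.$$

If $B_g\ge B_x$, then $\pi=B_x\sqrt N/B_g$ and $N\ge\frac12\min\{q_0,B_g^2/B_x^2\}$. Otherwise $N=\pi=1$. In both cases,

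$$\mathfrak M\ge c\min\Big\{B_x,\ m^{-1/2}\min\{B_g,\ q_0^{1/4}\sqrt{B_xB_g}\}\Big\}.\tag{13}$$

**Step 3: the data sample.** Now let $Z=B_z\mathbf e_1$ be deterministic and $\beta=1/(4\sqrt n)$. For $\theta=\pm1$, let $p_x^\theta$ put mass $(1\pm\theta\beta)/2$ at $\pm B_x\mathbf e_1$. The $n$-sample divergence is at most $1/4$.

Put $t=\min\{B_g,\beta B_x\}$. By Lemma 3, the generator with output $\theta t\mathbf e_1$ is at distance $B_x(1+\beta)/2-t$ from the target. Any generator with $\theta g_1(Z)\le0$ is at distance at least $B_x(1+\beta)/2$. Using the sign of $g_1(Z)$ as a test gives

$$\mathfrak M\ge t/4\ge\min\{B_g,B_x/\sqrt n\}/16.$$

Averaging this with eq. (13) proves the theorem. □

### C. Proof of Corollary 3 and the Linear Case

The lower bound in Corollary 3 is Theorem 2. For the upper bound, the zero generator has $\mathcal E\le\min\{B_x,B_g\}$, which suffices if $B_g>mB_x$. If $B_g\le mB_x$, then $B_g/m\le\sqrt{B_xB_g/m}$. Integrating the tail in Corollary 1, with $\Lambda_0\le P\log(3s)+d+\log(1/\delta)$, gives the third entry of the minimum. □

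For a linear discriminator, $d_{\mathcal F}$ is the Euclidean distance between the means. Let $s=q_0=1$, and let $p_x$ be the point mass at $B_x\mathbf e_1$. Let $Z=\pm B_z$ with probabilities $(1\pm\theta\beta)/2$, where $\beta=1/(4\sqrt m)$. Then $\mathcal E_{\rm app}=(B_x-\beta B_g)_+$, while a generator with $\theta g_1(B_z)\le0$ is at distance at least $B_x$. The same test gives $\mathfrak M\ge\frac14\min\{B_x,\beta B_g\}$.

## Appendix C: Proof of Theorem 3

Let $N$ be the largest power of two with $N\le\min\{q/4,\sqrt m\}$. Let $\mathbf H$ be an $N\times N$ Hadamard matrix, and put $\lambda_0=B_g/(22N)$. For $1\le i,j\le N$, let $\zeta_{ij}=(\mathbf e_i,\mathbf e_j)\in\mathbb R^{2N}$, padded with zeros. We call $\mathbf z_{ij}=B_z\zeta_{ij}/\sqrt2$ a *cell*.

The distribution $p_z$ puts mass $\pi/N^2$ on each cell and mass $1-\pi$ at the origin, with $\pi$ chosen below. Let $I$ be the indicator of the cells. For $\mathbf a\in[-1,1]^{N\times N}$, define

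$$h_{\mathbf a}(\mathbf z_{ij})=N^{-1/2}\sum_lH_{lj}a_{li},\qquad h_{\mathbf a}(0)=0.$$

Since $\mathbf H/\sqrt N$ is orthogonal, $\sum_{i,j}h_{\mathbf a}(\mathbf z_{ij})^2\le N^2$. Hence $\mathbb E|h_{\mathbf a}|\le\pi$.

**Lemma 4.** *For $b\in\{0,1\}$ and $0\le\lambda\le\lambda_0$, some $g\in\mathcal G$ equals $\lambda((h_{\mathbf a})_++bI)\mathbf e_1$ on the support of $p_z$.*

*Proof.* Put

$$\omega_l=(a_{l\cdot},H_{l\cdot}),\qquad \omega_*=(\mathbf 0,\mathbf 1),\qquad \omega_0=N^{-1/2}\sum_{l=1}^N(\omega_l+\omega_*).$$

Then $\omega_*^\top\zeta_{ij}=1$ and $2(\omega_l^\top\zeta_{ij})_+=(1+H_{lj})(1+a_{li})$. Expanding the product gives

$$h_{\mathbf a}(\mathbf z_{ij})=\frac2{\sqrt N}\sum_{l=1}^N(\omega_l^\top\zeta_{ij})_+-(\omega_0^\top\zeta_{ij})_++(-\omega_0^\top\zeta_{ij})_+.$$

Use the $N+3\le q$ rows $\omega_1,\dots,\omega_N,\pm\omega_0,\omega_*$ in the first layer. Its squared norm is at most $2N^2+2(1+\sqrt2)^2N^2+N\le16N^2$. Two second-layer rows, of total squared norm $7$, compute $(h_{\mathbf a})_+$ and $I$. The third-layer row $(1,b)$ adds them. Any later layers pass on this nonnegative value with one unit weight.

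Including the input scaling, the norm product is at most $4N\sqrt7\sqrt2\cdot\sqrt2/B_z\le22N/B_z$. After multiplication by $\lambda$, it is at most $U_v$. By homogeneity, the layers can be rescaled to meet their individual budgets. □

**Step 1: many cells are unobserved.** Let $\pi=N^2/(4m)$, and let $p_x$ be the point mass at zero, so that $\mathcal E_{\rm app}=0$. By Markov's inequality, with probability at least $1/2$, at least $N^2/2$ cells are unobserved. We work on this event.

Fix $i$, and let $k_i$ be the number of unobserved cells $\mathbf z_{ij}$. Consider the columns $a_{\cdot i}\in\mathbb R^N$ for which $h_{\mathbf a}$ vanishes at the observed cells $\mathbf z_{ij}$. They form a $k_i$-dimensional subspace, which $\mathbf H^\top/\sqrt N$ maps isometrically onto a coordinate subspace.

Vaaler's theorem [23] states that every $k$-dimensional linear subspace meets $[-1,1]^N$ in volume at least $2^k$. A $k$-dimensional $\ell_1$ ball of radius $t$ has volume $(2t)^k/k!$. Thus, if $k_i\ge1$, some such column in $[-1,1]^N$ satisfies

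$$\sum_j|h_{\mathbf a}(\mathbf z_{ij})|\ge(k_i!)^{1/k_i}\ge k_i/3.$$

If $k_i=0$, take the zero column. Summing over $i$, and replacing $\mathbf a$ by $-\mathbf a$ if necessary, gives $\mathbb E(h_{\mathbf a})_+\ge\pi/12$.

The generator $g=\lambda_0(h_{\mathbf a})_+\mathbf e_1$ vanishes on the sample, so it minimizes eq. (1). By Lemma 3,

$$\mathcal E(g)\ge\lambda_0\pi/12\ge cB_gN/m.\tag{14}$$

**Step 2: cell frequencies fluctuate.** Now let $\pi=\pi_*:=\min\{1/2,\ 2B_x/\lambda_0\}$, and suppose $m\pi\ge36N^2$. Let $p_x$ be the point mass at $B'\mathbf e_1$, where $B'=\pi\lambda_0/2\le B_x$. By Lemmas 3 and 4, the generator $(\lambda_0/2)I\mathbf e_1$ shows that $\mathcal E_{\rm app}=0$.

Let $\chi_{li}$ equal $H_{lj}$ at $\mathbf z_{ij}$ for each $j$, and vanish at all other points. Put $T_{li}=(\widehat{\mathbb E}-\mathbb E)\chi_{li}$. The choice $a_{li}=\operatorname{sign}T_{li}$ gives

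$$D:=(\widehat{\mathbb E}-\mathbb E)h_{\mathbf a}=N^{-1/2}\sum_{l,i}|T_{li}|.$$

The variance $v$ of $\chi_{li}$ lies in $[\pi/(2N),\pi/N]$, so $mv\ge4$. Hence

$$\mathbb E(mT_{li})^4\le3(mv)^2+4mv\le4(mv)^2,$$

and Hölder's inequality gives $\mathbb E|T_{li}|\ge\frac12\sqrt{v/m}$. It follows that $\mathbb ED\ge N\sqrt{\pi/(8m)}$. Minkowski's inequality gives $\mathbb ED^2\le N^2\pi/m$. By the Paley–Zygmund inequality, $D\ge\frac N6\sqrt{\pi/m}$ with probability at least $1/32$. By Chernoff's bound, $\widehat{\mathbb E}I\ge\pi/2$ except with probability $e^{-m\pi/8}\le1/64$. Both events hold with probability at least $1/64$.

On their intersection, write $h_{\mathbf a}=F_+-F_-$, where $F_\pm=(h_{\pm\mathbf a})_++I$. One of these two functions, say $F$, satisfies

$$D':=|(\widehat{\mathbb E}-\mathbb E)F|\ge D_0:=\frac N{12}\sqrt{\frac\pi m}.$$

Note that $D_0\le\pi$ and $\mathbb EF\le2\pi$. Put $\lambda=B'/\widehat{\mathbb E}F$, which is at most $\lambda_0$. By Lemmas 3 and 4, $g=\lambda F\mathbf e_1$ is realized in $\mathcal G$ and has zero empirical distance to the target. It is therefore a minimizer, and

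$$\mathcal E(g)=\lambda D'\ge\frac{B'D'}{2\pi+D'}\ge\frac{B'D_0}{3\pi}\ge cB_g\sqrt{\frac{\pi_*}m}.\tag{15}$$

**Step 3: combining the two cases.** If $m\pi_*<36N^2$, then $B_g\sqrt{\pi_*/m}\le6B_gN/m$. So eqs. (14) and (15) show that, in all cases, one of the two constructions yields error at least

$$cB_g\big(N/m+\sqrt{\pi_*/m}\big).$$

Recall that $N\ge\min\{q,\sqrt m\}/8$. If $q\ge\sqrt m$, this is at least $cB_g/\sqrt m$. Otherwise it is at least

$$c\Big(\frac{B_gq}m+\min\Big\{\frac{B_g}{\sqrt m},\sqrt{\frac{B_xB_gq}m}\Big\}\Big).$$

Both quantities are at least $c\Psi_m$. □
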